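# Oracle selection in a Gaussian spatial autoregressive model with many similarity matrices, and the exact threshold under partial orthogonality

Claude

*Autonomous unpublished manuscript*

## Abstract

Spatial autoregressive models for genetic risk prediction must select $p$ predictive variant sets from $K$ candidates, each described by an $n\times n$ similarity matrix. The oracle theorem of Wen, Shen and Lu treats fixed $K$ and fixed effects. We construct a bias-corrected, multistage adaptive lasso that allows $K\gg n$ and uses polynomially many convex programs. We assume Gaussian errors, symmetric similarity matrices with bounded restricted eigenvalues, and known positive spectral bounds on the autoregressive operator. We also assume $p\log(K+n)+\log^4n=o(r)$, where $r\le n$ is an effective rank of sparse combinations of the matrices. The estimator then selects the true sets and is asymptotically normal with the oracle Fisher variance, provided the standardized effects exceed a constant multiple of $\sqrt{\log(K+n)}$. Under partial orthogonality, with $K$ at least a power of $n$, the effects need only exceed $\sqrt{2\log K}+\sqrt{2\log p}$ by an arbitrarily small fixed proportion. For nearly orthogonal matrices with $K\ge2p$, no method improves this constant. We verify the design conditions for linear kernels of independent common variants.

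**Keywords:** adaptive lasso; exact selection; iterated bootstrap; oracle property; spatial autoregressive model

## 1 | INTRODUCTION

Sequencing studies often measure more genes than subjects, and a complex trait may depend on many genes with small effects. Wen, Shen and Lu¹ represent each set of single-nucleotide variants (SNVs) by a similarity matrix in a simultaneous autoregressive (SAR) model. Their method, SARAL, selects sets by a one-step adaptive lasso.²⁻⁴ Their Theorem 1 gives sparsity and asymptotic normality when $K$ and the effects are fixed and the full maximum likelihood estimator is root-$n$ normal. They point out that partial orthogonality handles more predictors than subjects in linear regression,⁵ but leave the autoregressive case unresolved.

Several related problems have been studied. Gupta and Robinson⁶ allow a slowly increasing number of weight matrices, without selection. Lam and Souza⁷ select among weight matrices using panel data. The closest result we know is that of Gao et al,⁸ who allow $K\gg n$ with a single response vector. In their model the covariance is linear in the coefficients and the oracle is least squares. In our normalization, their selection theorem requires effects of larger order than $p\sqrt{\log K}$. In the Gaussian sequence model, by comparison, the threshold for exact selection is $\sqrt{2\log K}+\sqrt{2\log p}$.⁹

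Nonlinearity is the obstacle to reaching this threshold in the SAR model. Oracle proofs usually show that a penalized estimator equals the likelihood estimator on the true support. The second-order terms of that estimator grow with $p$. Even in generalized linear models, the normality theorem of Fan and Lv¹⁰ assumes $p=o(n^{1/3})$. For independent observations, higher-order bias can be removed by the iterated bootstrap, as analyzed by Koltchinskii and Zhilova,¹¹ or by the split-sample expansions of logarithmic order of Chang and Kuchibhotla.¹² Here there is only one dependent observation, and the correction must work on a data-dependent support that may omit true effects.

In this paper, we prove the oracle property with $K\gg n$ at the optimal order of effect size, under the Gaussian, spectral and effective-rank conditions of Section 2.2.2. With partial orthogonality we also obtain the optimal constant. When the effective rank is of order $n$, the result covers the whole range $p\log(K+n)=o(n)$. We borrow the bootstrap chain and its interpolation from Koltchinskii and Zhilova,¹¹ and the multistage contraction from Zhang.¹³ Ndaoud¹⁴ used iterated thresholding to obtain sharp constants in linear regression. The main new step is Lemma 5. It controls the corrected estimates and scores on all candidate supports at once, with an error that depends on how wrong the support is rather than on its size.

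## 2 | METHODS

### 2.1 | The model

Let
$$Y=X\beta+\sigma V^{-1}e,\qquad V=I-\sum_{k=1}^K\gamma_kS_k,\qquad e\sim N(0,I_n).\tag{1}$$
The matrix $X$ is nonrandom, with full column rank and a fixed number $q$ of columns. The $S_k$ are nonrandom and symmetric, with zero diagonal. By rescaling $\gamma_k$, we take $\|S_k\|_F=1$. Exactly $p\ge1$ of the $\gamma_k$ are nonzero. Everything except $q$ may depend on $n$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm.

Put $W_0=I/\sqrt n$, $W_k=-S_k$ and $A(\theta)=\sum_{k=0}^K\theta_kW_k$. Then $A^*=V/\sigma$ equals $A(\theta^*)$, where $\theta_0^*=\sqrt n/\sigma$ and $\theta_k^*=\gamma_k/\sigma$. Let
$$\mathcal A=\operatorname{supp}\theta^*,\qquad s=|\mathcal A|=p+1,\qquad \ell=\log(K+n).$$
The Fisher information for $\theta$ is given by
$$v^TH(\theta)w=\operatorname{tr}\{A(v)A(w)A(\theta)^{-2}\}+\operatorname{tr}\{A(v)A(\theta)^{-1}A(w)A(\theta)^{-1}\}.$$
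Write $H^*=H(\theta^*)$ and let $D$ be its diagonal part. The standardized effect of set $k$ is
$$\mu_k=|\theta_k^*|\sqrt{H^*_{kk}}=|\gamma_k|\left[\operatorname{tr}(S_k^2V^{-2})+\operatorname{tr}\{(S_kV^{-1})^2\}\right]^{1/2}.$$
It does not depend on the scaling of $S_k$. Let $\mu_{\min}$ be its minimum over the predictive sets, and put
$$\mu^*=\sqrt{2\log K}+\sqrt{2\log p}.$$

### 2.2 | Selection with a bias-corrected adaptive lasso

#### 2.2.1 | Corrected penalized likelihood

Let $P=I-X(X^TX)^{-1}X^T$ and $y=PY$. For a known constant $L\ge1$, define
$$\mathcal L(\theta;y)=-\log\det A(\theta)+\tfrac12|A(\theta)y|^2,\qquad \Theta=\{\theta:(2L)^{-1}I\preceq A(\theta)\preceq2LI\}.$$
Both $\mathcal L$ and $\Theta$ are convex. Let $\pi_B$ set the coordinates outside $B$ to zero. For $B\ni0$, let $\hat\theta_B(y)$ minimize $\mathcal L$ over $\Theta_B=\Theta\cap\mathbb R^B$, and put
$$F_B(y)=\hat\theta_B(y)+\pi_{B^c}\nabla\mathcal L(\hat\theta_B(y);y).$$
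This vector holds the fitted coefficients on $B$ and the residual scores outside $B$. For $\theta\in\Theta_B$ it estimates $\theta$, so we can correct both parts together.

Write $y(\theta,e)=PA(\theta)^{-1}e$ and $m=\lceil\log_2n\rceil$. On $\Theta_B$, define the bias and the bootstrap operator by
$$b(\theta)=\mathbb EF_B(y(\theta,e))-\theta,\qquad(\mathcal Tf)(\theta)=\mathbb Ef\{\hat\theta_B(y(\theta,e))\}.$$
The corrected vector is
$$\tilde F_B(y)=F_B(y)-c_B(\hat\theta_B(y)),\qquad c_B=\sum_{j=0}^{m-1}(I-\mathcal T)^jb=\sum_{i=1}^m(-1)^{i-1}\binom mi\mathcal T^{i-1}b.\tag{2}$$

Take $\lambda=C_1\sqrt\ell$ and $\tau=C_2\lambda$. First minimize $\mathcal L(\theta;y)+\lambda\sum_{k\ge1}|\theta_k|$ over $\Theta$. Let $B$ consist of $0$ and the coordinates of the solution that exceed $\tau/2$ in absolute value. Then perform the following round $m+2$ times.

1. Set $\tilde\theta=\pi_B\tilde F_B(y)$, $\tilde g=\pi_{B^c}\tilde F_B(y)$ and $\hat H=H(\hat\theta_B(y))$.
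2. Compute the one-step adaptive lasso
$$\hat\vartheta\in\arg\min_\vartheta\Big\{Q(\vartheta)+\lambda\sum_{k\notin B}|\vartheta_k|\Big\},\qquad Q(\vartheta)=\tilde g^T(\vartheta-\tilde\theta)+\tfrac12(\vartheta-\tilde\theta)^T\hat H(\vartheta-\tilde\theta).\tag{3}$$
3. Put $T_k=\hat\vartheta_k-\partial_kQ(\hat\vartheta)/\hat H_{kk}$ and replace $B$ by $\{0\}\cup\{k:|T_k|>\tau_k\}$.

The cutoffs $\tau_k$ are specified in Theorem 1. After the last round, return
$$\hat\gamma_k=\sqrt n\,\hat\vartheta_k/\hat\vartheta_0,\qquad\hat\beta=(X^T\hat A^2X)^{-1}X^T\hat A^2Y,\qquad\hat A=A(\hat\theta_B(y)).$$
Ties are resolved by least norm, and the procedure returns zero if a step is undefined.

#### 2.2.2 | Asymptotic properties

We use the following conditions.

**(C1)** The eigenvalues of $V/\sigma$ lie in $[1/L,L]$.

**(C2)** For some $r=r_n$ and all $v\in\mathbb R^{K+1}$ with $|v|_1\le8\sqrt s\,|v|$,
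$$L^{-1}|v|\le\|A(v)\|_F\le L|v|,\qquad\|A(v)\|\le|v|/\sqrt r.$$

**(C3)** $s\ell+\log^4n=o(r)$.

The first part of (C2) is a restricted eigenvalue condition.¹⁵ The second says that sparse combinations have effective rank at least of order $r$. It implies $r\le n$. The next condition is needed only for the exact constant. Let $\mathcal W=\{k\ge1:|\theta_k^*|<\tau\}$ index the null and weak sets.

**(C4)** *(Partial orthogonality.)* $\sup|v^T(H^*-D)w|\to0$, where $v$ and $w$ range over unit vectors with at most $2s$ nonzero entries and $v$ is supported in $\mathcal W$.

**Theorem 1.** *Assume model (1) and (C1)–(C3). Fix $C_1$ and $C_2$ above constants that depend only on $L$ and $q$. Suppose that one of the following holds.*

*(i) $\tau_k=\tau/2$, and every nonzero $\gamma_k$ satisfies $|\gamma_k|\ge\sigma\tau$.*

*(ii) Condition (C4) holds, $K\ge n^\alpha$ for a fixed $\alpha>0$, and for a fixed $\epsilon\in(0,1)$,*
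$$\tau_k=(1+\epsilon)\sqrt{2\log K/\hat H_{kk}},\qquad\mu_{\min}\ge(1+2\epsilon)\mu^*.$$

*Then the estimator has the following properties.*

*a. Exact selection: $\Pr(\operatorname{supp}\hat\gamma=\operatorname{supp}\gamma)\to1$.*

*b. Asymptotic normality: let $\eta$ collect $\beta$ and the nonzero $\gamma_k$. Let $\Omega$ be the $\eta$-block of the inverse Fisher information when the support is known and $(\eta,\sigma)$ is unknown. For all deterministic nonzero $a_n\in\mathbb R^{q+p}$,*
$$a_n^T(\hat\eta-\eta)\big/\sqrt{a_n^T\Omega a_n}\ \xrightarrow{D}\ N(0,1).$$

*Both conclusions persist if, in each round, $c_B$ is computed by averaging $n^8$ independent simulated bootstrap chains.*

The proof is in Appendix A. Part (a) requires no full-model estimator, and the procedure uses neither $p$ nor $r$. Part (b) shows that every linear contrast attains the variance bound for a known support.

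For classical spatial weights, $\max_k\|S_k\|=O(n^{-1/2})$. The triangle inequality then gives the second part of (C2) with $r\asymp n/s$, and (C3) becomes $s^2\ell=o(n)$. This includes fixed $K$. Fixed unnormalized effects are of order $\sqrt n$ on our scale, whereas case (i) needs only order $\sqrt\ell$.

## 3 | THE IMPACT OF EFFECT SIZE AND SPARSITY

Let $\mathcal P(\mu)$ be the set of parameters with $\beta=0$, $\sigma=1$, $\|V-I\|\le1/2$, exactly $p$ nonzero coefficients, and $\mu_{\min}\ge\mu$. Define
$$\Pi(\mu)=\sup_{\hat S}\ \inf_{\mathcal P(\mu)}\Pr(\hat S=\operatorname{supp}\gamma),$$
where the supremum is over all selection rules.

**Theorem 2.** *Assume (C2), (C3) and $K\ge\max(2p,n^\alpha)$ for a fixed $\alpha>0$.*

*a. For some constant $c>0$, $\Pi(c\sqrt{\log K})\le1/2$ for all large $n$.*

*b. If also $\max_{k\ne l}|\operatorname{tr}(S_kS_l)|\to0$, then $\Pi((1-\epsilon)\mu^*)\to0$ for every fixed $\epsilon\in(0,1)$.*

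The proof is in Appendix B. Part (a) matches the order in case (i) of Theorem 1. The parameters used for part (b) satisfy (C4) whenever $s\max_{k\ne l}|\operatorname{tr}(S_kS_l)|\to0$. For such designs, $\mu^*$ is therefore the exact threshold.

Conditions (C1) and (C2) also give $|\theta^*|\le L^2\sqrt n$. Effects of order at least $\sqrt\ell$ thus force $p\ell=O(n)$. When $r\asymp n$, the only sparsity regime that (C3) leaves out is the boundary $p\ell\asymp n$.

## 4 | APPLICATION TO A GENOTYPE MODEL

Let $G_k$ be the $n\times M_k$ matrix of standardized genotypes in set $k$. Suppose that all entries of all the $G_k$ are independent and uniformly bounded, with mean zero and variance one. This describes unrelated subjects and common variants in linkage equilibrium. Let $S_k$ be the off-diagonal part of $G_kG_k^T$, normalized in Frobenius norm, and let (1) hold conditionally on the genotypes.

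**Proposition 1.** *Let $r_0=\min(n,M_1,\dots,M_K)$ and suppose $s\ell=o(r_0)$. With probability tending to one, (C2) holds with $L=2$ and $r\asymp r_0$, and $\max_{k\ne l}|\operatorname{tr}(S_kS_l)|=O(\sqrt\ell/n)$. For each deterministic sequence $(\gamma,\sigma)$, outside an event of vanishing probability, (C1) implies (C4).*

The proof is in Appendix C. Suppose that the set sizes are at least proportional to $n$, that $K\ge\max(2p,n^\alpha)$, and that (C1) holds. Then the oracle property holds down to the threshold $\mu^*$ whenever $p\log K=o(n)$.

## 5 | DISCUSSION

Under (C1)–(C3), the oracle property extends to many more SNV sets than subjects, a growing number of predictive sets, and effects of the smallest detectable order when $K\ge\max(2p,n^\alpha)$. Partial orthogonality is used only to attain the exact constant.

The results concern a modified estimator, not the original SARAL estimator. They require Gaussian errors and a known spectral bound. The effective rank must diverge, which excludes kernels dominated by a few eigenvalues, such as linear kernels on sets of fixed size. The simulation budget is polynomial but has not been optimized, and we make no claim about finite-sample performance.

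## APPENDIX A | PROOF OF THEOREM 1

Throughout, $n$ is large, and $C,c>0$ depend only on $L$ and $q$. The $o(1)$ terms are deterministic and uniform in the sets and vectors considered. They may depend on $C_1$ and $C_2$. Put
$$|z|_{(d)}=\max_{|I|\le d}|z_I|,\qquad[z]=|z|_{(2s)}.$$

We use two standard Gaussian inequalities.¹⁶ For real symmetric $N$,
$$\Pr\{|e^TNe-\operatorname{tr}N|>2\|N\|_F\sqrt x+2\|N\|x\}\le2\exp(-x).\tag{4}$$
A $\Lambda$-Lipschitz function $f$ has $\operatorname{Var}f(e)\le\Lambda^2$ and
$$\Pr\{|f(e)-\mathbb Ef|>\Lambda t\}\le2\exp(-t^2/2).\tag{5}$$

For $\theta\in\Theta$, the matrix $H(\theta)$ is positive semidefinite, and $v^TH(\theta)v\ge c|v|^2$ on the cone in (C2). If $w$ and $\theta-\theta^*$ are $2s$-sparse, then
$$[H(\theta)w]\le C|w|,\qquad[\{H(\theta)-H^*\}w]\le C|\theta-\theta^*||w|/\sqrt r.\tag{6}$$

### A.1 | Uniform bounds for the score

For $J\supseteq\mathcal A$ with $|J|\le2s$, let $U_J(\rho)=\{\theta\in\mathbb C^J:|\theta-\theta^*|<\rho\}$. Put $\rho_0=\sqrt r/(4L)$. Applying (C2) to real and imaginary parts gives $\|A(\theta)-A^*\|\le1/(2L)$ on $U_J(\rho_0)$. Hence $\|A(\theta)^{\pm1}\|\le2L$ there, (6) remains valid, and the real points belong to $\Theta$.

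Let $g(\vartheta,\theta,e)$ be the holomorphic extension of $\nabla\mathcal L(\vartheta;y(\theta,e))$. Explicitly,
$$v^Tg=e^TNe-\operatorname{tr}\{A(v)A(\vartheta)^{-1}\},\qquad N=A(\theta)^{-1}PA(v)A(\vartheta)PA(\theta)^{-1}.$$
Let $N^\circ$ be $N$ with $P$ replaced by $I$. Define $\bar g$, $\zeta$ and $\xi$ by
$$v^T\bar g=\operatorname{tr}N^\circ-\operatorname{tr}\{A(v)A(\vartheta)^{-1}\},\qquad\zeta=g-\bar g,\qquad\xi(e)=g(\theta^*,\theta^*,e).$$
For $\vartheta,\theta\in U_J(\rho_0)$ and $2s$-sparse $v$ with $|v|\le2$,
$$\|N\|_F\le C,\qquad\|N\|+\|N^\circ\|\le C/\sqrt r,\qquad\operatorname{rank}(N-N^\circ)\le2q.\tag{7}$$
In particular, $[\mathbb E\xi]\le C/\sqrt r$ and $\operatorname{Var}\xi_k=H^*_{kk}+o(1)$. For $2\le\nu\le r$, (4), (5) and (7) give
$$\|v^T\zeta\|_{L^\nu}\le C\sqrt\nu,\qquad\big\||(N+N^T)e|\big\|_{L^\nu}\le C.\tag{8}$$

Without loss of generality, $X$ has orthonormal columns. Put $\phi(\theta,e)=X^TA(\theta)^2A^{*-1}e$. Its $L^\nu$ norm is also at most $C\sqrt\nu$.

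**Lemma 1.** *There is a set $\mathcal G\subset\mathbb R^n$ with $\Pr(e\notin\mathcal G)\le\exp(-10\ell)$ on which*
$$[\zeta]+|\phi|\le C\sqrt{s\ell},\qquad|(N+N^T)e|\le C$$
*for all $J$, all $\vartheta,\theta\in U_J(\rho_0/2)$ and all $2s$-sparse unit $v$. For each $J$, there is a set $\mathcal G_J$ of probability at least $1-n^{-10}$ on which $|\zeta_J|\le C\sqrt\kappa$ on the same domain, where $\kappa=s+\log n$.*

*For $e,e'\in\mathcal G$, we have $[\xi(e)-\xi(e')]\le C|e-e'|$. For parameters in $U_J(\rho)$ with $\rho\le\rho_0/4$,*
$$\begin{aligned}&\big[g(\vartheta,\theta,e)-g(\vartheta',\theta',e')-H^*\{(\vartheta-\vartheta')-(\theta-\theta')\}-\xi(e)+\xi(e')\big]\\&\qquad\le C\frac{\rho+\sqrt{s\ell}}{\sqrt r}\big(|\vartheta-\vartheta'|+|\theta-\theta'|+|e-e'|\big).\end{aligned}\tag{9}$$

*Proof.* Fix $J$ and the support of $v$. Let $f$ be any of $v^T\zeta$, $\phi$ and $(N+N^T)e$. It is holomorphic in $(\vartheta,\theta,v)$ on a product of balls with radii $\rho_0,\rho_0,2$, of total complex dimension at most $6s$. By the sub-mean inequality, the supremum of $|f|^\nu$ over the balls of half these radii is at most $4^{6s}$ times its average over the full product. Thus, for $\nu\ge s$,
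$$\big\|\sup|f|\big\|_{L^\nu}\le4^6\sup\big\||f|\big\|_{L^\nu}.$$
Apply Markov's inequality with $\nu=20s\ell$, and take a union over at most $(K+1)^{4s}$ pairs of supports. This gives $\mathcal G$. Taking $\nu=s+10\log n$ with $v$ supported in $J$ gives $\mathcal G_J$.

We have $\bar g(\theta,\theta)=0$, and the two partial derivatives of $\bar g$ at $(\theta,\theta)$ are $H(\theta)$ and $-H(\theta)$. A second derivative of $v^T\bar g$ in directions $w,w'$ is a bounded sum of traces containing $A(v)$, $A(w)$, $A(w')$ and factors of bounded operator norm. Bounding two of these three matrices in Frobenius norm and one in operator norm gives $C|w||w'|/\sqrt r$. Cauchy's estimate bounds the derivative of $v^T\zeta$ by $C\sqrt{s\ell/r}$. This proves (9) when $e=e'$.

Finally,
$$v^T\{g(\vartheta,\theta,e)-g(\vartheta,\theta,e')\}=\tfrac12(e-e')^T(N+N^T)(e+e')$$
is bounded by $C|e-e'|$. By Cauchy's estimate, it differs from its value at $(\theta^*,\theta^*)$ by at most $C\rho|e-e'|/\sqrt r$. ∎

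Call $B\ni0$ *admissible* if $J=B\cup\mathcal A$ has at most $2s$ elements. Let $R=c\sqrt r\le\rho_0/8$, with $c$ sufficiently small.

**Lemma 2.** *Let $B$ be admissible, $e\in\mathcal G$ and $\theta\in\mathbb C^B\cap U_J(R)$. There is $\Delta(\theta,e)\in\mathbb C^B$, holomorphic in $\theta$, with $g_B(\theta+\Delta,\theta,e)=0$. The vector $Z(\theta,e)=\Delta+g(\theta+\Delta,\theta,e)$ satisfies $[Z]\le C\sqrt{s\ell}$. For real $\theta$, it equals $F_B(y(\theta,e))-\theta$. If also $e\in\mathcal G_J$, then*
$$|\Delta|\le C\sqrt\kappa,\qquad|\Delta+H(\theta)_{BB}^{-1}\zeta_B(\theta,\theta,e)|\le C\kappa/\sqrt r.\tag{10}$$

*Proof.* By (9), the map $\Delta\mapsto\Delta-(H^*_{BB})^{-1}g_B(\theta+\Delta,\theta,e)$ is a $\frac12$-contraction on $|\Delta|\le R$. It moves zero by at most $C|\zeta_B(\theta,\theta,e)|=o(R)$. Its iterates from zero therefore converge uniformly to a holomorphic fixed point with $|\Delta|\le C|\zeta_B(\theta,\theta,e)|$. The bound on $Z$ follows from (9).

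For real $\theta$, the point $\theta+\Delta$ lies in $\Theta_B$ and is stationary for a strictly convex function, so it equals $\hat\theta_B$. To obtain (10), expand $g_B(\theta+\Delta,\theta,e)=0$ about $\Delta=0$. Use the second-derivative bound for $\bar g$ and Cauchy's estimate for $\zeta_B$ on $\mathcal G_J$. The inverse in (10) is bounded by (6) and the choice of $R$. ∎

### A.2 | The bias correction

For admissible $B$, every $\theta\in\Theta_B$ and every $e$, (C2) gives
$$|\theta|\le C\sqrt n,\qquad[F_B(y(\theta,e))]\le C(n+|e|^2),\qquad[c_B(\theta)]\le Cn^2.\tag{11}$$

**Lemma 3.** *Let $B$ be admissible, and let $\theta,\theta'\in\mathbb R^B$ be within $R/32$ of $\theta^*$. Then*
$$[\mathbb E\tilde F_B(y(\theta,e))-\theta]\le C/n,\qquad[c_B(\theta)-c_B(\theta')]\le C\sqrt{s\ell/r}\,|\theta-\theta'|+C/n.$$

*Proof.* Write $\theta'=\theta+|\theta'-\theta|w$ with $w\in\mathbb R^B$ a unit vector. Take independent standard normal vectors $e_1,\dots,e_{m+1}$. For complex $|z|\le R/8$ and $|t_i|\le5$, define
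$$x_0=\theta+zw,\qquad x_i=x_{i-1}+t_i\Delta(x_{i-1},e_i),\quad i\le m.$$
Stop the chain if it leaves $U_J(R/2)$ or meets a draw outside $\mathcal G\cap\mathcal G_J$. We claim that, with probability at least $1-n^{-8}$, all $m+1$ draws lie in $\mathcal G\cap\mathcal G_J$ and no choice of $(z,t)$ leads to a stop.

First fix $(z,t)$. Condition on the past and apply (8) and (10) with $\nu=C'\log^2n$. Outside an event of probability $m\exp(-\nu)$, every step taken satisfies
$$|\langle x_{i-1}-\theta^*,\Delta(x_{i-1},e_i)\rangle|\le CR(\sqrt\nu+\kappa/\sqrt r).$$
Expanding squared norms and summing gives
$$|x_i-\theta^*|^2\le R^2/16+CmR(\sqrt\nu+\kappa/\sqrt r)+Cm\kappa<R^2/9,$$
where the last inequality uses (C3).

Next take a net for $(z/R,t)$ with coordinatewise mesh $\delta=2^{-m-4}$. It has at most $\exp(C\log^2n)$ points. For $C'$ large, the preceding bound holds at all of them outside an event of probability $n^{-10}$. By Cauchy's estimate, $\Delta(\cdot,e_i)$ is $o(1)$-Lipschitz on $\mathbb C^B\cap U_J(R/2)$. The distance $d_i$ between any chain and the chain at a nearest net point therefore satisfies $d_0\le\delta R$ and $d_i\le2d_{i-1}+\delta R$. By induction, $d_i\le R/8$. Since $1/3+1/8<1/2$, the claim follows.

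On this event, $Z(x_j,e_{j+1})$ is holomorphic in $(z,t)$ and bounded by $C\sqrt{s\ell}$ in the norm $[\cdot]$. For $j\le m$, consider
$$Z_j(z)=\sum_{t\in\{0,1\}^j}(-1)^{j-\sum t_i}Z(x_j,e_{j+1})=\int_{[0,1]^j}\partial_{t_1}\cdots\partial_{t_j}Z(x_j,e_{j+1})\,dt.$$
Cauchy's estimate on discs of radius $4$ gives $[Z_j(z)]\le C4^{-j}\sqrt{s\ell}$. Applying it also in $z$ gives $[Z_j'(z)]\le C4^{-j}\sqrt{s\ell}/R$ for $|z|\le R/16$.

For real $z$ and $t\in\{0,1\}^j$, the chain takes a bootstrap step when $t_i=1$ and stays put otherwise. Define it in this way outside the event as well, using $F_B(y(x_j,e_{j+1}))-x_j$ for $Z$. The alternating sum then has expectation $(\mathcal T-I)^jb(x_0)$. By (11) and the Cauchy–Schwarz inequality, the exceptional event contributes at most $C2^mn\cdot n^{-4}\le Cn^{-2}$.

Summing the derivative bounds over $j<m$ proves the second assertion. By (2), the bias of $\tilde F_B$ is $b-\mathcal Tc_B=(I-\mathcal T)^mb$. The case $j=m$ therefore proves the first. ∎

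### A.3 | Uniformity over candidate supports

**Lemma 4.** *Suppose $\mathbb Ef^2\le Cn^4$ and $|f(e)-f(e')|\le\Lambda|e-e'|+C/n$ on $\mathcal G$, with $\Lambda\le C$. Then*
$$\Pr\{e\in\mathcal G,\ |f-\mathbb Ef|>\Lambda t+C'/n\}\le2\exp(-t^2/2).$$

*Proof.* The function $\bar f(e)=\inf_{e'\in\mathcal G}\{f(e')+\Lambda|e-e'|\}$ is $\Lambda$-Lipschitz and is within $C/n$ of $f$ on $\mathcal G$. By the Cauchy–Schwarz inequality,
$$|\mathbb E\bar f-\mathbb Ef|\Pr(\mathcal G)\le C/n+(Cn^2+\Lambda)\Pr(\mathcal G^c)^{1/2}.$$
Now apply (5) to $\bar f$. ∎

Measure the error of a candidate support by
$$\mathcal E(B)=\sum_{k\in B\triangle\mathcal A}\max(\theta_k^{*2},\tau^2).$$
For integers $1\le d\le2s$, let $\mathfrak B_d$ be the admissible sets with $\mathcal E(B)\le\tau^2d$. Such a set has $|B\triangle\mathcal A|\le d$, and its omitted part $u=\pi_{B^c}\theta^*$ has $|u|\le\tau\sqrt d$. With $\hat H=H(\hat\theta_B(y))$, define
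$$h=u-\hat H_{BB}^{-1}(\hat Hu)_B,\qquad\omega=\tilde F_B(y)+h+\hat Hh-\theta^*.$$
Then $(\hat Hh)_B=0$ and $|h|\le C|u|$. In the notation of (3),
$$\pi_B\omega=\tilde\theta+h-\theta^*,\qquad\pi_{B^c}\omega=\nabla Q(\tilde\theta+h).\tag{12}$$

**Lemma 5.** *With probability tending to one, simultaneously for all $d\le2s$ and $B\in\mathfrak B_d$, we have $|\hat\theta_B(y)-\theta^*|=o(\sqrt r)$ and*
$$|\omega|_{(d)}\le C_0\sqrt{d\ell},\tag{13}$$
*where $C_0$ depends only on $L$ and $q$. Under (C4), we also have*
$$\big|\pi_{\mathcal W}(D\pi_B\omega-\pi_{B^c}\omega+\xi)\big|_{(d)}=o(\sqrt{d\ell}).\tag{14}$$

*Proof.* *Step 1: data without the omitted effects.* Fix $B\in\mathfrak B_d$ and put $\theta^B=\pi_B\theta^*$. Define
$$\omega'(e)=\tilde F_B(y(\theta^B,e))-\theta^B,\qquad\psi(e)=H^*\pi_B\omega'-\pi_{B^c}\omega'+\xi.$$
For $e_1,e_2\in\mathcal G$, let $\Delta_i=\Delta(\theta^B,e_i)$ and $g_i=g(\theta^B+\Delta_i,\theta^B,e_i)$. By (9),
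$$[g_1-g_2-H^*(\Delta_1-\Delta_2)-\xi(e_1)+\xi(e_2)]\le o(1)(|\Delta_1-\Delta_2|+|e_1-e_2|).$$
Both $g_i$ vanish on $B$, so
$$|\Delta_1-\Delta_2|\le C|e_1-e_2|.\tag{15}$$
Since $\omega'(e_i)=\Delta_i+g_i-c_B(\theta^B+\Delta_i)$, Lemma 3 now gives
$$\begin{aligned}[\omega'(e_1)-\omega'(e_2)]&\le C|e_1-e_2|+C/n,\\ [\psi(e_1)-\psi(e_2)]&\le o(1)|e_1-e_2|+C/n.\end{aligned}\tag{16}$$
It also gives $[\mathbb E\omega']+[\mathbb E\psi]=o(1)$. Under (C4), the vector $\pi_{\mathcal W}\{\psi-(H^*-D)\pi_B\omega'\}$ obeys the same bounds as $\psi$.

There are at most $(K+1)^d$ sets in $\mathfrak B_d$. Up to a factor of two, $|\cdot|_{(d)}$ is a maximum over at most $\{5(K+1)\}^d$ fixed $d$-sparse unit vectors. Apply Lemma 4 to each resulting scalar function with $t^2=8d\ell$. Its moment condition follows from (11). The total failure probability is at most $\Pr(\mathcal G^c)+4\sum_{d\ge1}\exp(-d\ell)=o(1)$. This proves (13) and (14) with $\omega'$ in place of $\omega$.

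*Step 2: restoring the omitted effects.* Let $e\in\mathcal G$. Apply the contraction argument of Lemma 2 to $g_B(\theta^B+\Delta,\theta^*,e)$. Its value at zero has norm at most $C(|u|+\sqrt{s\ell})$. Thus $\hat\theta=\hat\theta_B(y)$ is stationary on $B$ and is within $C(|u|+\sqrt{s\ell})=o(\sqrt r)$ of $\theta^*$.

Let $\hat\theta'=\hat\theta_B(y(\theta^B,e))$, and let $g$ and $g'$ be the scores of these two fits. Put $h'=u-(\hat\theta-\hat\theta')$. By (9) and (6),
$$[g-g'+\hat Hh']\le o(1)(|h'|+|u|).$$
The vector $h'-h$ is supported on $B$, while $g$, $g'$ and $\hat Hh$ vanish there. Restricting the inequality to $B$ gives $|h'-h|\le o(1)|u|$. Hence $|\hat\theta-\hat\theta'|\le C|u|$ and $[g-g'+\hat Hh]\le o(1)|u|$. Finally,
$$\omega-\omega'=(h-h')+(g-g'+\hat Hh)-\{c_B(\hat\theta)-c_B(\hat\theta')\}.$$
By Lemma 3, $[\omega-\omega']\le o(1)|u|+C/n=o(\sqrt{d\ell})$. ∎

### A.4 | Exact selection

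By (4), (7) and a union bound, with probability tending to one,
$$\max_{k\ge0}\frac{|\xi_k|}{\sqrt{H^*_{kk}}}\le\sqrt{2\log K}+o(\sqrt\ell),\qquad\max_{k\in\mathcal A}\frac{|\xi_k|}{\sqrt{H^*_{kk}}}\le\sqrt{2\log p}+o(\sqrt\ell).\tag{17}$$
Work on this event and that of Lemma 5. Choose $C_1\ge\max(1,2C_0)$ large enough that $|\xi|_\infty\le\lambda/2$.

*Initialization.* Let $v$ be the error of the initial lasso. On $\Theta$, the second derivative of $\mathcal L$ in direction $v$ is at least $c\|A(v)\|_F^2$. Comparing objective values gives
$$c\|A(v)\|_F^2+\tfrac12\lambda|v_{\mathcal A^c}|_1\le\tfrac32\lambda|v_{\mathcal A}|_1.$$
So $v$ lies in the cone of (C2), and $|v|\le C\lambda\sqrt s$. Omitted weak effects contribute at most $\tau^2p$ to $\mathcal E(B)$. All other mistakes contribute at most $4|v|^2\le\tau^2s$ when $C_2$ is large. In particular, there are at most $s$ false inclusions. The initial set therefore belongs to $\mathfrak B_{2s}$.

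*One round.* Let $B\in\mathfrak B_d$ and $z=\pi_{B^c}\omega$. Separating the $d$ largest entries of $z$ and using (13), we have, for every $v$,
$$|z^Tv|\le\tfrac12\lambda(\sqrt d\,|v|+|v_{B^c}|_1).$$
Outside $B$, the point $\tilde\theta+h$ is supported on $\mathcal A\setminus B$, which has at most $d$ elements. Suppose the objective in (3) is no larger at $\tilde\theta+h+v$ than at $\tilde\theta+h$. Then (12) gives
$$\tfrac12v^T\hat Hv+\tfrac12\lambda|v_{J^c}|_1\le2\lambda\sqrt d\,|v|.$$
Thus $|v|_1\le5\sqrt{2s}\,|v|\le8\sqrt s\,|v|$, and so $|v|\le C\lambda\sqrt d$. A minimizer therefore exists, and these bounds hold for $v=\hat\vartheta-\tilde\theta-h$.

The optimality conditions give $|\nabla Q(\hat\vartheta)|_\infty\le\lambda$. With (12) and (13), for $C_2$ large,
$$|T-\theta^*|_{(d)}\le C\lambda\sqrt d\le\tau\sqrt d/3.\tag{18}$$
Also $\tau_k\le\tau/2$ in both cases of the theorem. Let $B'$ be the updated set.

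In case (i), every $k\in B'\triangle\mathcal A$ satisfies
$$\max(\theta_k^{*2},\tau^2)\le4(T_k-\theta_k^*)^2.$$
By (18), there are fewer than $d$ such indices, and they contribute at most $4\tau^2d/9$ to $\mathcal E(B')$.

In case (ii), the same argument covers the mistakes outside $\mathcal W$. Let $\hat D$ be the diagonal part of $\hat H$. By (12),
$$\hat D(T-\theta^*)=\hat D\pi_B\omega-\pi_{B^c}\omega-(\hat H-\hat D)v.$$
Split $v$ into blocks of $2s$ coordinates in decreasing order of magnitude. The block norms sum to at most $|v|+|v|_1/\sqrt{2s}\le6|v|$. Hence (C4), (6), (13) and (14) give
$$\big|\pi_{\mathcal W}\{\hat D(T-\theta^*)+\xi\}\big|_{(d)}\le\delta_n\sqrt{d\ell},\qquad\delta_n\to0.$$
At most $\delta_nd$ entries of this vector exceed $\sqrt{\delta_n\ell}$ in absolute value. At every other $k\in\mathcal W$, (17) gives
$$\begin{aligned}\sqrt{\hat H_{kk}}\,|T_k|&\le\sqrt{2\log K}+o(\sqrt\ell)&&\text{if }\gamma_k=0,\\ \sqrt{\hat H_{kk}}\,|T_k|&\ge\mu_k-\sqrt{2\log p}-o(\sqrt\ell)&&\text{if }\gamma_k\ne0.\end{aligned}$$
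Since $\ell\asymp\log K$, these indices are classified correctly. Mistakes in $\mathcal W$ thus contribute at most $\delta_n\tau^2d$.

In both cases, $\mathcal E(B')\le\tau^2d/2\le\tau^2s$. Hence $B'$ is admissible and belongs to $\mathfrak B_{\lceil d/2\rceil}$. If $d=1$, then $B'=\mathcal A$.

*Termination.* After $m+1$ rounds, $B=\mathcal A$, and it stays so. In the last round, $h=0$ and $|\tilde g|_\infty\le\lambda/2$. The unique minimizer of (3) is then $\hat\vartheta=\tilde\theta$. On $\mathcal A$ it equals $T$, whose predictive coordinates exceed their cutoffs. Also $\tilde\theta_0/\theta_0^*=1+O(\sqrt{\ell/n})$ by (13), since (C1) and $\operatorname{tr}V=n$ give $\theta_0^*\asymp\sqrt n$. This proves part (a).

### A.5 | Asymptotic normality and simulation error

By Section A.4, we may take $B=\mathcal A$. Then $\psi_{\mathcal A}=H^*_{\mathcal{AA}}(\tilde\theta-\theta^*)_{\mathcal A}+\xi_{\mathcal A}$. For bounded deterministic $u\in\mathbb R^{\mathcal A}$, put $w=(H^*_{\mathcal{AA}})^{-1}u$. Lemma 4, (16) and (7) give
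$$u^T(\tilde\theta-\theta^*)=-w^T\xi+o_P(1)=-(e^TN_we-\operatorname{tr}N_w)+o_P(1).\tag{19}$$
Here $N_w$ is the symmetric part of $A^{*-1}A(w)$. It satisfies $\|N_w\|\to0$ and $2\|N_w\|_F^2=u^T(H^*_{\mathcal{AA}})^{-1}u$.

For $\hat\beta$, consider $f(e)=\phi(\hat\theta_{\mathcal A},e)-\phi(\theta^*,e)$. The fit $\hat\theta_{\mathcal A}$ is even in $e$, so $f$ is odd and has mean zero, as in Kackar and Harville.¹⁷ On $\mathcal G$, we have $\|\hat A^2-A^{*2}\|=o(1)$, and $\phi$ is $o(1)$-Lipschitz in $\theta$ by Cauchy's estimate. With (15), this makes $f$ $o(1)$-Lipschitz on $\mathcal G$. Lemma 4 gives $f=o_P(1)$, and therefore
$$\hat\beta-\beta=(X^TA^{*2}X)^{-1}X^TA^*e+o_P(1).\tag{20}$$

Write $a_n=(a_\beta,a_\gamma)$, scaled so that $a_n^T\Omega a_n=1$. Let $u$ be the gradient at $\theta^*$ of $\sum_ka_{\gamma,k}\sqrt n\,\theta_k/\theta_0$. The information is block diagonal in $(\beta,\theta)$, so
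$$1=a_\beta^T(X^TA^{*2}X)^{-1}a_\beta+u^T(H^*_{\mathcal{AA}})^{-1}u.$$
In particular, $a_\beta$ and $u$ are bounded. Direct calculation gives
$$\sum_ka_{\gamma,k}(\hat\gamma_k-\gamma_k)=(\theta_0^*/\tilde\theta_0)\,u^T(\tilde\theta-\theta^*).$$
By (19) and (20), the full contrast equals $x^Te-(e^TN_we-\operatorname{tr}N_w)+o_P(1)$, for a deterministic $x$ with $|x|^2+2\|N_w\|_F^2=1$. Diagonalizing $N_w$ shows that the leading term has log characteristic function $-t^2/2+O(\|N_w\|)$ at each fixed $t$. This proves part (b).

Finally, one bootstrap chain of length $m$ gives an unbiased estimate of the last sum in (2). By (11), each coordinate has subexponential norm at most $Cn^2$, conditionally on the past. With $n^8$ chains, Bernstein's inequality and a union bound make the error at most $C\sqrt{s\ell}/n^2\le C/n$ in the norm $[\cdot]$, in all rounds, with probability tending to one. Such an error does not affect (13), (14) or (19). ∎

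## APPENDIX B | PROOF OF THEOREM 2

Take $\beta=0$ and $\sigma=1$ as known, and give all nonzero $\gamma_k$ a common value $a=O(\sqrt\ell)$. Uniformly over supports, $\|V-I\|\le a\sqrt{p/r}\to0$. Hence $H^*_{kl}=2\operatorname{tr}(W_kW_l)+o(1)$, and $\mu_k=(\sqrt2+o(1))a$ on the support. The same approximation to $H^*$ holds as a bilinear form on $2s$-sparse unit vectors, which justifies the remark on (C4) in Section 3. Lemmas 1 and 4 apply with $P=I$, after increasing $L$ to $2$ if needed.

*Part (a).* Fix $p-1$ predictive sets and let the last range over the other $K-p+1\ge K/2$ positions. The pairwise Kullback–Leibler divergences are at most $C\|V-V'\|_F^2\le4Ca^2$. Fano's inequality bounds the average success probability by $(4Ca^2+\log2)/\log(K/2)$. Take $a$ to be a small multiple of $\sqrt{\log K}$.

*Part (b).* Take $\sqrt2a=\mu=(1-\epsilon/2)\mu^*$, and put the uniform prior on supports of size $p$. These parameters lie in $\mathcal P((1-\epsilon)\mu^*)$ for large $n$. The Bayes rule maximizes the likelihood. It suffices to show that, uniformly in the true support, some other support has larger likelihood with probability tending to one.

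Let $z_k=\xi_k/\sqrt2$. Let $z$ denote $\pm z_k$, or $\pm(z_k+z_l)/\sqrt2$ with $k\ne l$. It is a centered quadratic form with variance $1+o(1)$ and operator norm $O(r^{-1/2})$. Therefore
$$\log\mathbb E\exp(tz)=t^2/2+o(\ell)\qquad\text{for }t=O(\sqrt\ell).$$
The Gärtner–Ellis theorem gives $\Pr(z>t)=\exp\{-t^2/2+o(\ell)\}$ for $0\le t=O(\sqrt\ell)$. This holds along every sequence of indices, and hence uniformly.

Fix a nonempty $I\subseteq\{1,\dots,K\}$, put $t=\sqrt{2\log|I|}$, and let $\mathcal N$ count the $k\in I$ with $z_k>t$. The tail estimates give
$$\mathbb E\mathcal N\ge\exp\{-o(\ell)\},\qquad\mathbb E\mathcal N^2\le\mathbb E\mathcal N+\exp\{o(\ell)\}.$$
So $\Pr(\mathcal N>0)\ge\exp\{-o(\ell)\}$. We amplify this by concentration, a device due to Frieze.¹⁸ The function $\max_Iz_k$ is $C$-Lipschitz on $\mathcal G$, and $\Pr(\mathcal G^c)\le\exp(-10\ell)$. Lemma 4 first forces its mean to be at least $t-o(\sqrt\ell)$. It then gives $\max_Iz_k\ge t-o(\sqrt\ell)$ with probability tending to one. The same holds for $-z_k$.

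Thus, with probability tending to one, there are a predictive index $i$ and a null index $j$ with $z_i-z_j\ge\mu^*-o(\sqrt\ell)$. Let $w$ have entries $-a$ at $i$, $a$ at $j$, and zero elsewhere. Integrating (9) gives
$$\mathcal L(\theta^*+w;Y)-\mathcal L(\theta^*;Y)=w^T\xi+\tfrac12w^TH^*w+o(\ell)\le\mu(\mu-\mu^*)+o(\ell)<0.$$
Exchanging $i$ and $j$ therefore increases the likelihood. ∎

## APPENDIX C | PROOF OF PROPOSITION 1

Constants may now depend on the bound for the genotypes. Let $\bar S_k$ be the off-diagonal part of $G_kG_k^T$ divided by $\sqrt{n(n-1)M_k}$.

*Normalization.* The quantity $\|\bar S_k\|_F^2$ is the average of $\langle g_i,g_{i'}\rangle^2/M_k$ over distinct rows of $G_k$. Each term has mean one and bounded second moment. By the Paley–Zygmund inequality, it exceeds $1/2$ with probability at least $c$. Hoeffding's inequality for the $U$-statistic of these indicators shows that $\|\bar S_k\|_F\ge c'$ outside an event of probability $\exp(-c''n)$. Hence, with probability tending to one, $S_k=\alpha_k\bar S_k$ with $\max_k\alpha_k\le C$.

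*Operator norm.* For unit vectors $x$ and $v$, the form $x^T(\sum_kv_k\bar S_k)x$ is a sum over genotype columns of independent centered variables with bounded subexponential norms. The weights are $v_k/\sqrt{n(n-1)M_k}$. Bernstein's inequality bounds the form by $C\{\sqrt t/n+t/(n\sqrt{r_0})\}$ outside an event of probability $2\exp(-t)$. Nets for $x$ and for $2s$-sparse $v$ have $9^n(5K)^{2s}\le\exp(Cn)$ points in total. Taking $t=C'n$ gives $\|\sum_kv_k\bar S_k\|\le C|v|/\sqrt{r_0}$ for all $2s$-sparse $v$. The bound transfers to the $S_k$, accommodates $W_0$, and extends to the cone by splitting into blocks as in Section A.4.

*Inner products.* Let $N$ be symmetric and independent of $G_k$, with $\|N\|_F\le C$. The Hanson–Wright inequality¹⁹ states that (4) holds, up to constants, for independent standardized bounded coordinates. Apply it to $M_k$ diagonal copies of the off-diagonal part of $N$. Outside an event of probability $2\exp(-3\ell)$,
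$$|\operatorname{tr}(\bar S_kN)|\le C\frac{\sqrt{M_k\ell}+\ell}{n\sqrt{M_k}}\le C\frac{\sqrt\ell}n.\tag{21}$$
Taking $N=S_l$ and a union over pairs proves the stated bound on $\operatorname{tr}(S_kS_l)$. Since $\operatorname{tr}(W_0W_k)=0$ and $s\sqrt\ell/n\to0$, the first part of (C2) follows.

*Partial orthogonality.* Put $\theta^\circ=\theta^*-\pi_{\mathcal W}\theta^*$. Then $|\theta^\circ-\theta^*|\le\tau\sqrt s=o(\sqrt r)$. Under (C1), this gives $\theta^\circ\in\Theta$, and by (6) it suffices to verify (C4) for $H(\theta^\circ)$.

For $k\in\mathcal W$, both $A(\theta^\circ)$ and the event $\{\theta^\circ\in\Theta\}$ are independent of $G_k$. For $l\ne k$, we can therefore write $H(\theta^\circ)_{kl}=\operatorname{tr}(W_kN_l)$ on that event, with $N_l$ symmetric, independent of $G_k$ and bounded in Frobenius norm. By (21), all these entries are $O(\sqrt\ell/n)$ outside an event of vanishing probability. The supremum in (C4) for $H(\theta^\circ)$ is thus $O(s\sqrt\ell/n)=o(1)$. ∎

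## REFERENCES

1. Wen Y, Shen X, Lu Q. Genetic risk prediction using a spatial autoregressive model with adaptive lasso. *Stat Med*. 2018;37:3764–3775.
2. Zou H. The adaptive lasso and its oracle properties. *J Am Stat Assoc*. 2006;101:1418–1429.
3. Zou H, Li R. One-step sparse estimates in nonconcave penalized likelihood models. *Ann Stat*. 2008;36:1509–1533.
4. Zhu J, Huang HC, Reyes P. On selection of spatial linear models for lattice data. *J R Stat Soc B*. 2010;72:389–402.
5. Huang J, Ma S, Zhang CH. Adaptive lasso for sparse high-dimensional regression models. *Stat Sin*. 2008;18:1603–1618.
6. Gupta A, Robinson PM. Pseudo maximum likelihood estimation of spatial autoregressive models with increasing dimension. *J Econom*. 2018;202:92–107.
7. Lam C, Souza PCL. Estimation and selection of spatial weight matrix in a spatial lag model. *J Bus Econ Stat*. 2020;38:693–710.
8. Gao Y, Zhang Z, Cai Z, Zhu X, Zou T, Wang H. Penalized sparse covariance regression with high dimensional covariates. arXiv:2410.04028.
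9. Butucea C, Ndaoud M, Stepanova NA, Tsybakov AB. Variable selection with Hamming loss. *Ann Stat*. 2018;46:1837–1875.
10. Fan J, Lv J. Non-concave penalized likelihood with NP-dimensionality. arXiv:0910.1119.
11. Koltchinskii V, Zhilova M. Estimation of smooth functionals in normal models: bias reduction and asymptotic efficiency. arXiv:1912.08877.
12. Chang W, Kuchibhotla AK. Sharp debiasing for smooth functional estimation in Banach spaces. arXiv:2604.01470.
13. Zhang T. Multi-stage convex relaxation for feature selection. arXiv:1106.0565.
14. Ndaoud M. Scaled minimax optimality in high-dimensional linear regression: a non-convex algorithmic regularization approach. Preprint, 2020.
15. Bickel PJ, Ritov Y, Tsybakov AB. Simultaneous analysis of Lasso and Dantzig selector. *Ann Stat*. 2009;37:1705–1732.
16. Boucheron S, Lugosi G, Massart P. *Concentration Inequalities*. Oxford University Press; 2013.
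17. Kackar RN, Harville DA. Unbiasedness of two-stage estimation and prediction procedures for mixed linear models. *Commun Stat Theory Methods*. 1981;10:1249–1261.
18. Frieze AM. On the independence number of random graphs. *Discrete Math*. 1990;81:171–175.
19. Rudelson M, Vershynin R. Hanson–Wright inequality and sub-gaussian concentration. *Electron Commun Probab*. 2013;18(82):1–9.
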